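# THE NUMBER OF END PARAMETERS NEEDED TO MAKE EVERY ARC NORMAL.

Claude

*Autonomous unpublished manuscript*

1. **Introduction.** Morse and Myers [1] give the end points in the problem of Lagrange as functions of $r$ parameters. Their Theorem 8 finds the least $r$ for which the terminal conditions can be chosen so that a given arc is normal. This number is the order of anormality of the arc (cf. Bliss [2]).

The terminal conditions so found depend on the arc, which in a variational problem is not known in advance. We ask how many parameters are needed if one set of terminal conditions, through given end points $P$ and $Q$, is to make *all* admissible arcs normal. We denote this number by $\nu(P,Q)$.

We work with bracket generating Pfaffian equations. This excludes two easy sources of anormal arcs, namely first integrals and corners at which the condition C of [1] fails. For $n-2$ such equations in $n$ variables, a test made at one end point gives $\nu\le n-3$ on an open dense set of pairs (Theorem 1). The object of this paper is to show that this bound cannot be lowered, even where each arc by itself needs at most one parameter. For every $n\ge4$ we construct:

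- an analytic system with $\nu=n-3$ at certain pairs of points, although all arcs joining them have order at most one (Theorem 2);
- a $C^\infty$ system in which the same is true for a fixed $P$ and almost every $Q$ (Theorem 3);
- a $C^\infty$ system with $\nu(P,Q)\ge n-3$ for *every* pair of points (Theorem 4).

In the last system no terminal conditions with fewer than $n-3$ parameters, wherever placed, are free of anormal arcs. For $n\ge17$ we also construct an equiregular $C^\infty$ system with $\nu\ge1$ and $\nu>n-5\sqrt{2n}$ at every pair (Theorem 5).

The closest earlier work concerns the case of no parameters. Apart from the class of arcs admitted, the Sard conjecture of sub-Riemannian geometry asserted that $\nu(P,Q)=0$ for almost every $Q$. Lerario, Rizzi and Tiberio [3] have constructed a system of rank two in $\mathbb R^4$ whose end-point map based at the origin has no regular value. Wang and Zelenko [4] have given an equiregular counterexample to the conjecture. Products of the example of [3] give $\nu(0,Q)\ge n/4$ in rank $n/2$, by means of single arcs of high order. The results below reach the exact bound in rank two, hold for every initial point in Theorems 4 and 5, and in Theorems 2 and 3 do not come from arcs of high order.

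Filling an open set by infinitely many binary choices is an idea of Kupka [5]. Its realization by lobes between an axis and a graph is found in [4], and Lemma 3 is a version of that device. We combine it with a family of harmonic polynomials, which supplies all the multipliers by arcs of order one, and with a loop which changes the multiplier. The arcs we construct are not claimed to be short or minimizing, and nothing is proved about the Sard conjecture for analytic systems.

2. **The problem.** In the space $\mathbb R^n$ of the variables $(y)$ let there be given $m$ equations

$$\phi_\beta\equiv\omega_\beta(y)\cdot y'=0\qquad(\beta=1,\dots,m),\tag{2.1}$$

where the covectors $\omega_\beta$ are of class $C^\infty$ and everywhere independent. They define a field $\Delta$ of planes, whose dimension $n-m$ is the *rank*. Let $\Delta^k_y$ be the span at $y$ of the brackets of length at most $k$ of vector fields tangent to $\Delta$. The system is *bracket generating* if at each point some $\Delta^k_y$ is $\mathbb R^n$. It is *equiregular* if in addition each $\Delta_y^k$ has constant dimension.

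By an *arc* we mean a solution $y(x)$, $x^1\le x\le x^2$, of (2.1) of class $D'$, that is, continuous and piecewise $C^1$. As in [1] the terminal conditions are

$$x^s=x^s(\alpha_1,\dots,\alpha_r),\qquad y^s=y^s(\alpha_1,\dots,\alpha_r)\qquad(s=1,2),\tag{2.2}$$

with functions of class $C^1$ near $(\alpha)=(0)$.

Normalcy involves only multipliers with $\lambda_0=0$, so the expression to be minimized plays no part. Put $F=\lambda_\beta(x)\phi_\beta$, and call $\xi=F_{y'}=\lambda_\beta\omega_\beta$ the *covector* of the multipliers. Condition A of [1] requires that $\xi$ be of class $D'$ and that $\xi'=F_y$. Since $F-y'\cdot F_{y'}\equiv0$, the corner condition C is always satisfied, and the transversality condition B becomes

$$\xi(x^2)\cdot\frac{\partial y^2}{\partial\alpha_h}-\xi(x^1)\cdot\frac{\partial y^1}{\partial\alpha_h}=0\qquad(h=1,\dots,r).\tag{2.3}$$

An arc is *normal* if A and B have only the solution $\xi\equiv0$. Normalcy (AB) and normalcy (ABC) thus agree here. The functions $x^s$ are immaterial, since an arc can be reparametrized.

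The *order* of an arc is the dimension of the space of solutions of A. A solution is determined by its value at any one point, and each parameter imposes one linear condition. Hence the order is the number $2n+2-\rho$ of Theorem 8 of [1].

We call the conditions (2.2) *normalizing* if, for each $(\alpha)$ near $(0)$, every arc with the corresponding end points is normal, (2.3) being formed at that $(\alpha)$. Then $\nu(P,Q)$ is the least $r$ among normalizing conditions with $y^1(0)=P$ and $y^2(0)=Q$. All our lower bounds use only arcs with $(\alpha)=(0)$.

From now on the rank is two, so that $m=n-2$. Let $N_y$ be the space of covectors which annihilate $\Delta_y^2$. Its dimension is $n-3$ or $n-2$. The following lemma is well known (cf. Liu and Sussmann [6]).

LEMMA 1. *On a nonconstant arc every solution of A satisfies $\xi(x)\in N_{y(x)}$ for all $x$.*

Let $X_1,X_2$ be a frame of $\Delta$. Write $y'=w_1X_1+w_2X_2$ and $k(x)=\xi\cdot[X_1,X_2]$. Differentiating the identities $\xi\cdot X_1=\xi\cdot X_2=0$ and using A, we get $w_1k=w_2k=0$. On the open set where $k\ne0$ the functions $y$, $\xi$ and $k$ are therefore locally constant. Since $k$ is continuous, this set is empty or is the whole interval. In the second case the arc would be constant.

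THEOREM 1. *If the rank is two, $P\neq Q$, and $\Delta^2_Q$ has dimension three, then $\nu(P,Q)\le n-3$. For a bracket generating system with $n\geq 3$ such points $Q$ form an open dense set.*

Take $y^1=P$ and $y^2=Q+\alpha_he_h$, where $e_1,\dots,e_{n-3}$ span a complement of $\Delta_Q^2$. For small $(\alpha)$ they also span a complement of $\Delta^2$ at $y^2$, and $y^2\ne P$. Lemma 1 and (2.3) then give $\xi(x^2)=0$. The set of these $Q$ is clearly open. It is dense because $\Delta$ would be integrable on any open set where $\Delta^2=\Delta$.

3. **Systems over a plane. Harmonic polynomials.** We suppose $m\ge2$ and write $y=(u,v,z)$ with $z\in\mathbb R^m$. All our systems have the form

$$z'=g(u,v,z)\,u',\qquad g(u,v,z)=\int_0^vK(u,t,z)\,dt.\tag{3.1}$$

Here $X_1=\partial_u+g\cdot\partial_z$, $X_2=\partial_v$, and $[X_2,X_1]=K\cdot\partial_z$. Regarding $\lambda$ as a row vector, we have $\xi=(-\lambda\cdot g,\,0,\,\lambda)$, and $\xi\in N_y$ means $\lambda\cdot K=0$. Condition A reduces to

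$$\lambda'=-u'\,\lambda g_z,\qquad(\lambda\cdot K)\,u'=(\lambda\cdot K)\,v'=0.\tag{3.2}$$

In each example $g$ and $g_z$ are bounded over bounded sets of the $(u,v)$-plane. Hence a plane path and initial values of $(z,\lambda)$ determine a *lift* along the whole path, by (3.1) and the first equation (3.2). Solutions of (3.1) and (3.2) can be reversed and joined end to end. The paths we use consist of finitely many $C^\infty$ pieces.

Where $K$ does not depend on $z$, the multiplier $\lambda$ is constant, and (3.2) says that a nonconstant path lies in the zero set of $\lambda\cdot K$ (cf. Montgomery [7]). The brackets of length $k+2$ then span the same space as the partial derivatives of $K$ of order $k$. Thus:

(a) *If $K$ is independent of $z$ near a point of the plane, and so is $g$, the system is bracket generating over that point provided no function $\lambda\cdot K$ with $\lambda\ne0$ has a vanishing Taylor series there.*

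For complex $\zeta$ we now define

$$H(\zeta)=(H_0,\dots,H_{m-1}),\qquad H_j(\zeta)=\operatorname{Re}\,(e^{i}\zeta^j),\qquad h_\lambda=\lambda\cdot H.\tag{3.3}$$

On the real axis $H_j(u)=u^j\cos1$. So if $\lambda\ne0$, the harmonic polynomial $h_\lambda$ does not vanish identically, even on that axis.

LEMMA 2. *Let $\lambda\ne0$. Through each zero of $h_\lambda$ there passes an analytic curve $\zeta(t)$, $-\infty<t<\infty$, of unit speed, on which $h_\lambda=0$, which has no double point, and both of whose halves are unbounded. If $\lambda$ and $\mu$ are independent, $h_\lambda$ and $h_\mu$ have only finitely many common zeros.*

Near a zero, $h_\lambda=\operatorname{Re}w^k$ in a suitable conformal coordinate $w$. The zero set there consists of $k$ regular analytic branches crossing at the point. In particular it has finite length in every bounded region.

Follow any branch at unit speed, going straight through each crossing. By the local description this defines an analytic curve for all $t$. A double point would give a Jordan curve on which $h_\lambda=0$, contrary to the maximum principle. Each half therefore covers a set of infinite length, and is unbounded.

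For the last statement we first show that the common zeros form a bounded set. By changing the basis of the span of $\lambda$ and $\mu$ we may suppose that the two polynomials have different degrees $j$ and $k$. A limiting direction $\vartheta$ of common zeros tending to infinity would satisfy

$$\cos(j\vartheta+1)=\cos(k\vartheta+1)=0 .$$

The nonzero integer $k-j=k(j\vartheta+1)-j(k\vartheta+1)$ would then be an integral multiple of $\pi/2$, which is impossible.

If the common zeros were infinite in number, they would accumulate on one branch of $h_\lambda=0$. Then $h_\mu$ would vanish on the whole analytic curve which continues that branch. That curve is unbounded, and the lemma is proved.

COROLLARY. *Suppose that over an open plane set $U_0$ the function $g$ is independent of $z$ and $K=W\,H(\Phi)$, where $W(u,v)\ne0$ and $\Phi:U_0\to\mathbb C$ is a local diffeomorphism. Then every nonconstant arc which meets $U_0\times\mathbb R^m$ has order at most one.*

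Such an arc has a nonconstant subarc over $U_0$, whose projection is nonconstant by (3.1). Two independent solutions of A would be independent constants $\lambda,\mu$ on this subarc. By Lemma 1, $h_\lambda$ and $h_\mu$ would both vanish on the image of the projection under $\Phi$, which is an infinite set.

4. **An analytic example.** We first show that the difference between one arc and all arcs appears, at special end points, with analytic equations.

THEOREM 2. *For $n\ge4$ the analytic system (3.1) with*

$$K=v\,H(e^{iu-v^2})$$

*is bracket generating. If $P=(u_0,-v_0,z_0)$ and $Q=(u_0,v_0,z_0)$ with $v_0>0$, every arc from $P$ to $Q$ has order at most one, while $\nu(P,Q)=n-3$.*

The system is bracket generating by (a). The statement about orders follows from the corollary, with $U_0=\{v\ne0\}$. Theorem 1 gives $\nu\le n-3$.

Put $\zeta_0=e^{iu_0-v_0^2}$, and let $\lambda\ne0$ satisfy $h_\lambda(\zeta_0)=0$. At least one half of the curve of Lemma 2 through $\zeta_0$ avoids the origin. Follow that half, for $0\le t\le t_*$, until it first meets the unit circle. The equation

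$$\zeta(t)=e^{iu(t)-v(t)^2},\qquad v(t)\ge0,$$

defines a path from $(u_0,v_0)$ to the axis $v=0$. We have $v(t)^2=(t_*-t)^kp(t)$ with $p$ analytic and positive, so the path is smooth in the parameter $\sqrt{t_*-t}$.

Start from $P$, follow the mirror image $(u(t),-v(t))$ to the axis, and then follow the original path backwards. The two changes in $z$ cancel, since $g$ is even in $v$. The lift thus ends at $Q$, and it satisfies (3.2) with the multiplier $\lambda$.

The condition $h_\lambda(\zeta_0)=0$ defines a space of dimension $n-3$, on which (2.3) imposes $r$ linear conditions. If $r<n-3$ some $\lambda\ne0$ satisfies them, and its arc is anormal.

5. **Chains of lobes.** To reach arbitrary end points we need closed plane paths which produce any desired change in $z$. Given a function $a(u)$, we call a $C^\infty$ function $c(u)$ a *selection* if at each $u$ its value is either $0$ or $a(u)$.

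LEMMA 3. *Let $G(u,c)$ be a vector of $m$ linearly independent polynomials with $G(u,0)=0$. There is a $C^\infty$ function $a\ge0$, vanishing outside an interval $[0,L]$, such that the vectors*

$$\int_0^LG(u,c(u))\,du,\tag{5.1}$$

*formed with all selections $c$, generate the additive group $\mathbb R^m$.*

For some $J$ the components of $G$ are combinations of the monomials $u^jc^k$ with $0\le j<J$ and $1\le k\le J$. By their independence, $G$ is the image of the vector of all these monomials under a linear map of $\mathbb R^{J^2}$ onto $\mathbb R^m$. It suffices to treat the vector of monomials.

Let $b\ge0$ be a $C^\infty$ function, not identically zero, which vanishes outside $[0,1]$. For positive integers $q$, and sets $S$ of them, put

$$b_q(u)=e^{-\sqrt q}\;b\big(q(q+1)u-q\big),\qquad b_S=\sum_{q\in S}b_q .$$

The function $b_q$ vanishes outside $[1/(q+1),1/q]$. The series converges uniformly with all its derivatives, so each $b_S$ is $C^\infty$. We write $b_*$ for the sum over all $q$.

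Fix $k$ and put $t_q=\int b_q^k\,du$. These positive numbers are summable, and $t_{q+1}/t_q\to1$. Hence $t_q\le\sum_{l>q}t_l$ for all $q\ge q_0$, say. Every number between $0$ and $\sum_{q\ge q_0}t_q$ is then a subsum, obtained by taking each term in turn whenever it does not exceed what remains (Kakeya [8]). Thus *the numbers $\int b_S^k\,du$ include an interval, and so generate the group $\mathbb R$.*

Take $L=J^2$ and

$$a(u)=\sum_{p=1}^{J}\ \sum_{l=(p-1)J}^{pJ-1}p\,b_*(u-l).$$

For each pair $(p,l)$ in this sum and each $S$, the function $p\,b_S(u-l)$ is a selection. The $(j,k)$ component of its vector (5.1) is

$$p^k\int(u+l)^j\,b_S(u)^k\,du.\tag{5.2}$$

Fix $(j_0,k_0)$. Solving Vandermonde systems, first in $l$ for each $p$ and then in $p$, and clearing denominators, we find integers $\gamma_{pl}$ and $M\ne0$ with

$$\sum_{p,l}\gamma_{pl}\,p^kl^j=M\,\delta_{jj_0}\delta_{kk_0}\qquad(0\le j<J,\ 1\le k\le J).$$

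Combine the vectors (5.2), for one $S$, with these coefficients. The $(j_0,k_0)$ component of the result is $M\int b_S^{k_0}du$. Its other nonzero components have $k=k_0$ and $j>j_0$.

By varying $S$, adding and subtracting, we obtain in the group a vector of this triangular form with any prescribed $(j_0,k_0)$ component. An arbitrary vector is now reached by adjusting its components in the order of increasing $j$. This proves the lemma.

6. **Arbitrary end points.** We construct two systems together, calling them Cases I and II. Put

$$\Phi(u,v)=u+i\,\sigma(u)\,v .$$

In Case I, $\sigma\equiv1$ and $U$ is the whole plane. In Case II, $\sigma=e^{1/u}$ for $u<0$, $\sigma=0$ for $u\ge0$, and $U$ is the half plane $u<0$. In both cases $\Phi$ is a diffeomorphism of $U$ onto itself, and $\sigma$ has a constant value $\sigma_0$ for $u\ge0$.

We apply Lemma 3 to

$$G(u,c)=\int_0^cv(v-c)\,H(u+i\sigma_0v)\,dv\tag{6.1}$$

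and obtain $a$ and $L$. The components of $G$ are independent, because those of $H(u+i\sigma_0v)$ are independent and the integration sends $u^jv^k$ to a nonzero multiple of $u^jc^{k+3}$.

We make three further choices.

- In Case I let $\chi=0$. In Case II let $\chi(u)\ge0$ be $C^\infty$, not identically zero, and zero outside $[L+1,L+2]$.
- Let $\psi$ be a $C^\infty$ function of one variable whose zeros are simple and form an unbounded sequence of positive numbers. We require $\psi(u^2+v^2)=1$ when $0\le u\le L+2$ and $0\le v\le a(u)+\chi(u)$.
- Let $Y$ be a $C^\infty$ vector field of compact support in $\mathbb R^m$ such that, for each ordered pair $j\ne k$, there is a point $w^*$ near which $Y(w)=(w_j-w_j^*)^2e_k$. Here $e_k$ is the $k$th unit vector.

Our system is (3.1) with $K=WV$, where

$$\begin{aligned}W&=v\,\big(v-a(u)-\chi(u)\big)\,\psi(u^2+v^2),\\ V&=H(\Phi(u,v))+\varepsilon\,\chi(u)\,Y\big(z-\bar z(u)\big),\qquad\bar z(u)=-\tfrac16\int_0^u\chi(t)^3H(t)\,dt.\end{aligned}\tag{6.2}$$

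In Case II, $V$ is independent of $v$ for $u\ge0$. When $\varepsilon=0$ the vectors $V,\partial_uV,\dots,\partial_u^{m-1}V$ are independent there, and the term in $\varepsilon$ has compact support in $(u,z)$. We fix $\varepsilon>0$ so small that they remain independent.

Let $\Gamma$ be the plane set $W=0$. It consists of the axis $v=0$, the graph of $a+\chi$, and an unbounded sequence of circles about the origin. Each of its points can be joined to the origin within $\Gamma$. Since $K=0$ over $\Gamma$, *every* lift of a path in $\Gamma$ satisfies (3.2).

(b) *Both systems are bracket generating.*

The restriction of $W$ to any line $u=\text{const.}$ vanishes only to finite order. For $\lambda\ne0$ the function $h_\lambda(\Phi)$ has a nonzero Taylor series at each point of $U$. In Case II this is also true on the line $u=0$, where the series is that of $h_\lambda(u)$. A product of nonzero Taylor series is nonzero, so (a) applies at all these points.

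There remain the points with $u>0$ in Case II. Near such a point consider the combinations, with smooth coefficients, of $X_1$, $X_2$ and their iterated brackets. They form a Lie algebra. It contains $(\partial_v^kW)V\cdot\partial_z$ for every $k$, and hence $V\cdot\partial_z$. Since $g$ is a scalar multiple of $V$, it contains $\partial_u=X_1-g\cdot\partial_z$. It therefore contains all the fields $\partial_u^kV\cdot\partial_z$, which with $\partial_u$ and $\partial_v$ span $\mathbb R^n$.

We call $(y,\lambda)$ a *state* if $\lambda\ne0$ and $\lambda\cdot K(y)=0$. Two states are *equivalent* if they are the end values of a solution of (3.1) and (3.2).

(c) *Every state is equivalent to a state over the origin of the plane.*

It suffices to reach $\Gamma$. Suppose $(u,v)$ is not in $\Gamma$, so that $\lambda\cdot V=0$.

If we are in Case II and $u\ge0$, we move to the axis with $u$ constant. Then $z$, $\lambda$ and $V$ stay constant, and (3.2) holds.

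Otherwise $(u,v)$ lies in $U$ and $\Phi(u,v)$ is a zero of $h_\lambda$. Let $\zeta(t)$, $t\ge0$, be a half of the curve of Lemma 2 through this zero. Let $t_*\le\infty$ be the first time it leaves $U$. The lift of the path $\Phi^{-1}(\zeta(t))$, $0\le t<t_*$, satisfies (3.2).

Suppose this path never meets $\Gamma$. It then stays inside one of the circles, of radius $R$ say. Since $\sigma\le1$, the curve $\zeta$ is bounded on $[0,t_*)$, and so $t_*$ is finite. Thus we are in Case II, and $\operatorname{Re}\zeta(t_*)=0$. As the speed is one,

$$|\operatorname{Im}\zeta(t)|\le R\,\sigma(\operatorname{Re}\zeta(t))\le R\,e^{-1/(t_*-t)}\qquad(t<t_*).$$

But $\zeta$ is analytic at $t_*$, so $\operatorname{Im}\zeta\equiv0$. The path then lies on the axis, which is part of $\Gamma$. This contradiction proves (c).

(d) *Any two states over the origin with the same $\lambda$ are equivalent.*

Let $c$ be a selection of $a$. Go from $(0,0)$ to $(L,0)$ along its graph, and return along the axis. This loop lies in $\Gamma$. On the graph $g=G(u,c(u))$ by (6.1), on the axis $g=0$, and on both $g_z=0$. The loop therefore leaves $\lambda$ unchanged and adds the vector (5.1) to $z$. By Lemma 3 a finite succession of such loops and their reverses produces any change in $z$.

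(e) *In Case II any two states are equivalent.*

Go from $(0,0)$ to $(L+2,0)$ along the graph of $\chi$, and return along the axis. This loop also lies in $\Gamma$. On the graph $g=-\frac16\chi^3V$, so that $w=z-\bar z(u)$ satisfies

$$\frac{dw}{du}=-\frac\varepsilon6\,\chi^4\,Y(w).$$

Let $\Psi$ be the flow of $Y$ for the time $T=-\frac\varepsilon6\int\chi^4du\ne0$. The first equation (3.2) is adjoint to the equation of variation of $z$. Hence the loop carries $(z,\lambda)$ into

$$\big(\Psi(z)+\bar z(L+2),\ \ \lambda\,\Psi_z(z)^{-1}\big).$$

For $z$ near the point $w^*$ belonging to the pair $(j,k)$ we have

$$\Psi(z)=z+T(z_j-w_j^*)^2e_k,\qquad\Psi_z=I+2T(z_j-w_j^*)E_{kj},$$

where $E_{kj}$ is a matrix unit. By (d) we may change $z$ freely before and after the loop. We can therefore multiply $\lambda$ by any matrix $I+tE_{kj}$ with $j\ne k$ and $t$ small. These matrices generate $SL(m,\mathbb R)$, which is transitive on nonzero vectors since $m\ge2$. With (c) and (d) this proves (e).

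Finally, put $\Omega=(U\setminus\Gamma)\times\mathbb R^m$. By the corollary of § 3, every nonconstant arc which meets $\Omega$ has order at most one. We can now state the two theorems.

THEOREM 3. *For every $n\ge4$ there are a bracket generating $C^\infty$ system of rank two in $\mathbb R^n$, and an open set $\Omega$ whose complement has measure zero, such that every nonconstant arc meeting $\Omega$ has order at most one, while*

$$\nu(0,Q)\ge n-3,\qquad\nu(P,Q)\ge n-4\qquad\text{for all }P,Q.$$

We use Case I, where multipliers are constant. By (c) and (d), every $\lambda\ne0$ with

$$\lambda\cdot K(P)=\lambda\cdot K(Q)=0$$

is the multiplier of some arc from $P$ to $Q$. These equations define a space of dimension at least $n-4$. When $P=0$ the dimension is at least $n-3$, since $K(0)=0$. If $r$ is less than this dimension, the space contains a nonzero solution of (2.3).

THEOREM 4. *For every $n\ge4$ there is a bracket generating $C^\infty$ system of rank two in $\mathbb R^n$ with the following property. For any points $P,Q$ and any nonzero covectors $\xi^1\in N_P$, $\xi^2\in N_Q$, some arc from $P$ to $Q$ carries a solution of A with the end values $\xi^1,\xi^2$. Consequently*

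$$\nu(P,Q)\ge n-3\qquad\text{for all }P,Q,$$

*with equality on an open dense set of pairs. Moreover every nonconstant arc which meets a certain nonempty open set has order at most one.*

We use Case II. The first assertion is (e), and the open set is $\Omega$.

Let terminal conditions with $r<n-3$ parameters be given. The solutions of (2.3) in $N_P\times N_Q$ form a subspace of dimension at least $\dim N_P+\dim N_Q-r$. This exceeds both $\dim N_P$ and $\dim N_Q$. The subspace therefore lies in neither $N_P\times0$ nor $0\times N_Q$, and hence not in their union. It contains a pair with both members nonzero, and the corresponding arc is anormal. The statement of equality follows from Theorem 1.

For this system, whatever expression is to be minimized, the conditions A, B and C exclude no value of $(\alpha)$ when $r<n-3$.

The final value of a solution of A annihilates the image of the differential of the end-point map. Taking the first end fixed, we obtain the following form of the result.

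COROLLARY. *For the system of Theorem 4 and every base point, the end-point map is transverse to no nonempty $C^1$ submanifold of codimension four or more. In particular it has no regular value.*

The proof of Theorem 1 shows that four cannot be replaced by three for any bracket generating system of rank two.

Systems of higher rank are obtained by adjoining variables subject to no equation. For all $m\ge2$ and $n\ge m+2$ this gives a bracket generating system of $m$ equations with $\nu\ge m-1$ at every pair. This is within one of the greatest possible value. Indeed $\nu\le m$ for every system (2.1), as one sees by letting $y^2$ vary along a complement of $\Delta_Q$.

7. **Equiregular systems.** In the preceding examples the dimension of $\Delta^2$ drops over a plane curve. Such a degeneracy is not needed for a lower bound asymptotic to $n$. The last theorem obtains one by arcs of high order.

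THEOREM 5. *Let $n\ge17$, and let $d\ge4$ be the greatest integer with $(d+1)(d+2)/2\le n-2$. There is an equiregular $C^\infty$ system of rank two in $\mathbb R^n$ in which any two points are joined by an arc of order at least $(d-2)(d-3)/2$. Hence for all $P,Q$*

$$\nu(P,Q)\ge\frac{(d-2)(d-3)}2>n-5\sqrt{2n}.$$

Choose $m=n-2$ pairs $(j,k)$ of nonnegative integers, including all those with $j+k\le d$ and otherwise only pairs with $j+k=d+1$. Let $K$ have the components

$$K_{jk}=u^jv^k\quad(k=0,1),\qquad K_{jk}=u^jv^{k-1}\big(v-a(u)\big)\quad(k\ge2).\tag{7.1}$$

On the graph of a selection $c$ of $a$ we have $g_{jk}=\kappa_ku^jc^{k+1}$, where

$$\kappa_0=1,\qquad\kappa_1=\tfrac12,\qquad\kappa_k=-\frac1{k(k+1)}\quad(k\ge2).$$

These polynomials in $(u,c)$ are independent, vanish for $c=0$, and do not depend on $a$. We choose $a$ for them by Lemma 3.

We verify that the system is equiregular. Let $e$ be $d$ or $d+1$, and let $\lambda\ne0$ involve only pairs with $j+k\le e$. If $k$ is the greatest second index occurring in $\lambda$, then

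$$\partial_v^k(\lambda\cdot K)=k!\sum_j\lambda_{jk}u^j$$

is a nonzero polynomial of degree at most $e-k$. So at no point do all derivatives of $\lambda\cdot K$ of order at most $e$ vanish.

For $e=d$ this says that a square matrix is everywhere invertible, and hence that the derivatives of $K$ of order at most $d$ are everywhere independent. For $e=d+1$ it says that those of order at most $d+1$ everywhere span $\mathbb R^m$. Thus at every point

$$\dim\Delta^{l+2}=2+\tfrac12(l+1)(l+2)\quad(0\le l\le d),\qquad\dim\Delta^{d+3}=n.$$

Now let $P$ and $Q$ have first coordinates $u_P$ and $u_Q$. Go from $P$ to the axis with $u$ constant, and then along the axis to the origin of the plane. Describe loops as in (d). Then go along the axis to $u=u_Q$, and with $u$ constant to the projection of $Q$. By Lemma 3 the loops can be chosen so that the lift ends at $Q$.

The whole plane path lies in the zero set of

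$$v\,\big(v-a(u)\big)\,(u-u_P)(u-u_Q)\,p(u,v)$$

for every polynomial $p$ of degree at most $d-4$. By (7.1) each of these functions has the form $\lambda\cdot K$. They form a space of dimension $(d-2)(d-3)/2$, so the arc has at least this order.

By the choice of $d$ we have $n\le2+\frac12(d+1)(d+2)+d+1$ and $(d+1)^2<2n$. Therefore

$$n-\tfrac12(d-2)(d-3)\le5d+1<5\sqrt{2n},$$

which completes the proof.
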